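# A short proof of the convergence rate of accelerated dual decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

MAP inference in graphical models is often approached by minimizing the dual of a convex relaxation. Jojic, Gould and Koller proposed an accelerated method for this dual and stated that it reaches accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. In this paper, we prove the guarantee from first principles, using one variance bound and one telescoping sum. The proof covers their algorithm on every decomposition, with explicit constants. For slaves on at most two variables it uses their parameters unchanged. For slaves on $r>2$ variables it multiplies their step parameter by $r/2$. A separate counterexample shows that the statement is false without a correction.

## 1. Introduction

Finding the most probable assignment of a Markov random field (MRF) is a basic task in vision, biology and language processing, and it is NP-hard. Dual decomposition bounds its optimal value by splitting the model into tractable *slave* problems, whose potentials are adjusted by a *master*. The master's objective is convex but nonsmooth, and the standard subgradient guarantee is $O(1/\epsilon^2)$ iterations.

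Jojic et al. (2010) smooth the slaves at a temperature $\mu$ and apply an accelerated gradient method with step parameter $L$. Their main result, Proposition 5.1, states that $O(\sqrt{2L/\epsilon})=O(1/\epsilon)$ iterations suffice. Its proof imports two general theorems: the smoothing theorem of Nesterov (2005) and the convergence theorem of Tseng (2008).

In this paper, we give a proof that needs neither theorem. The error made by linearizing the smoothed master objective is a variance. Bounding that variance gives an inequality between consecutive iterates and an optimum of the *original* problem, and this inequality telescopes. Appendix A contains the whole argument.

One parameter has to be corrected. Jojic et al. take $L=1/\mu$ for all decompositions. We prove their result for every $L\ge r/(2\mu)$, where $r$ is the largest number of variables in a slave, so their choice is covered when $r\le2$. We also construct an MRF with large slaves on which their choice never produces an $\epsilon$-accurate iterate.

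## 2. Related Work

Johnson et al. (2007) smoothed the Lagrangian relaxation of MAP inference by log-sum-exp. The combination of smoothing with the accelerated method of Nesterov (1983) is due to Nesterov (2005). His analysis passes through a strongly convex regularizer, an operator norm and estimate sequences.

Savchynskyy et al. (2011) studied Nesterov's scheme for MAP labeling and obtained an $O(1/\epsilon)$ bound with a dynamically estimated Lipschitz constant. To our knowledge, they were the first to notice that Jojic et al. compute their constant in the $\ell_1$ norm but use it in a Euclidean algorithm. We know of no earlier counterexample to the convergence statement itself. Lee et al. (2020) analyze different accelerated algorithms, based on coordinate updates.

The simplest complete route to the rate that we know is that of Beck & Teboulle (2012); see also Beck (2017, Chapter 10). It establishes a Lipschitz gradient, deduces the descent lemma and a proximal gradient inequality, and obtains a rate relative to a minimizer of the smoothed problem. It then controls that minimizer through a bounded level set. Our proof has no proximal subproblem, no smoothed minimizer and no level-set assumption, and it never compares gradients at two points. Chewi (2026) and Berg Thomsen et al. (2026) present or search for short proofs of acceleration alone, taking smoothness as a hypothesis.

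Both of our ingredients are classical. The variance bound is the usual proof of the lemma of Hoeffding (1963). The telescoping sum, with its arbitrary comparison point, is the Euclidean case of the argument in Tseng (2008), which builds on Auslender & Teboulle (2006). The simplification lies in joining the two directly and discarding the other steps. We do not claim a new proof of acceleration for general smooth functions.

Periodic orbits have served as counterexamples for momentum methods in Lessard et al. (2016) and Goujaud et al. (2023). Our counterexample follows that idea with a different construction.

## 3. Background

### 3.1. Markov Random Fields

Consider variables $z_1,\dots,z_N$ with finite domains $\mathcal Z_i$, and potentials $\phi_1,\dots,\phi_C$. Potential $\phi_c$ depends on the variables in $\pi_c\subseteq\{1,\dots,N\}$. MAP inference maximizes $\sum_c\phi_c(z_{\pi_c})$.

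We encode a configuration of $\pi_c$ by its indicator vector $x^c$, with $x^c_{i,a}=1$ if $z_i=a$ and $x^c_{i,a}=0$ otherwise. Let $\mathcal X_c$ be the nonempty set of allowed configurations, which may be restricted by hard constraints. Its size is written $|\Delta_c|$ by Jojic et al. Put
$$r=\max_c|\pi_c|,\qquad H=\sum_c\ln|\mathcal X_c|.$$
We assume $H>0$, since otherwise no slave has a choice to make. Norms are Euclidean unless marked otherwise.

### 3.2. Lagrangian relaxation

The relaxation lets each slave choose its own configuration. Write $x=(x^1,\dots,x^C)\in\mathcal X=\prod_c\mathcal X_c$ and $\phi(x)=\sum_c\phi_c(x^c)$. The master problem is to minimize
$$m(\nu)=\max_{x\in\mathcal X}\{\phi(x)+\langle\nu,x\rangle\}\tag{MSTR}$$
over the subspace
$$V=\Big\{\nu:\ \sum_{c:\,i\in\pi_c}\nu^c_{i,a}=0\ \text{ for all } i,a\Big\}.$$
We denote an optimum by $\nu^\star$. The orthogonal projection $P$ onto $V$ subtracts from each entry $\nu^c_{i,a}$ its average over the slaves containing $i$.

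## 4. Accelerated optimization

Section 4.1 defines the smoothed objective and states the one estimate that we need. Section 4.2 recalls the algorithm.

### 4.1. Smoothing the Lagrangian relaxation

For $\mu>0$, let
$$m_\mu(\nu)=\mu\ln\Big(\frac1{|\mathcal X|}\sum_{x\in\mathcal X}e^{(\phi(x)+\langle\nu,x\rangle)/\mu}\Big).$$
An average of $|\mathcal X|=e^H$ positive terms lies between $e^{-H}$ times the largest term and the largest term. Hence
$$m_\mu\le m\le m_\mu+\mu H.\tag{1}$$

Let $\mathbb E_\nu$ denote expectation under the distribution on $\mathcal X$ proportional to $e^{(\phi(x)+\langle\nu,x\rangle)/\mu}$. The slaves are independent under this distribution, and $\mathbb E_\nu x$ is the vector of their marginals.

**Proposition 4.1** *For $\eta,w\in V$ and $g=P\,\mathbb E_\eta x$,*
$$0\le m_\mu(w)-m_\mu(\eta)-\langle g,w-\eta\rangle\le\frac r{4\mu}\|w-\eta\|^2.$$

Appendix A gives the proof.

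### 4.2. Accelerated dual decomposition

The following is Algorithm 2 of Jojic et al. in vector notation. Their function **project** is the update of $\zeta$.

**Algorithm 1.** Start with $\nu_0=\zeta_0=0$ and $\theta_0=1$. For $k=0,1,\dots$, compute
$$\begin{aligned}
\eta_k&=(1-\theta_k)\nu_k+\theta_k\zeta_k,\\
g_k&=P\,\mathbb E_{\eta_k}x,\\
\zeta_{k+1}&=\zeta_k-g_k/(\theta_kL),\\
\nu_{k+1}&=(1-\theta_k)\nu_k+\theta_k\zeta_{k+1},\\
\theta_{k+1}&=\tfrac12\Big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\Big).
\end{aligned}$$

All these vectors lie in $V$, and $0<\theta_k\le1$. The updates give
$$\nu_{k+1}-\eta_k=-\frac{g_k}L,\qquad \frac{1-\theta_{k+1}}{\theta_{k+1}^2}=\frac1{\theta_k^2}.\tag{2}$$

## 5. Convergence guarantees

The main result measures the iterates in the original, nonsmooth objective.

**Proposition 5.1** *Given any decomposition and any $\epsilon>0$, run Algorithm 1 with $\mu=\epsilon/(2H)$ and $L\ge r/(2\mu)$. Then, for all $u\in V$ and $k\ge1$,*
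$$m(\nu_k)\le m(u)+\frac\epsilon2+\frac{2L\|u\|^2}{(k+1)^2}.$$
*In particular, $m(\nu_k)\le m(\nu^\star)+\epsilon$ once $k\ge\sqrt2\,\|\nu^\star\|\sqrt{2L/\epsilon}$.*

The proof is in Appendix A. This is the $O(\sqrt{2L/\epsilon})$ bound of Jojic et al., with a constant $\sqrt2\|\nu^\star\|$ that does not depend on $\epsilon$. For $L=r/(2\mu)$ the iteration count is $2\|\nu^\star\|\sqrt{rH}/\epsilon$.

The original value $L=1/\mu$ is admissible when $r\le2$. It cannot be retained for all decompositions, whatever constant is allowed in the iteration count.

**Proposition 5.2** *There are a decomposition with finite potentials and no hard constraints, and an $\epsilon>0$, for which Algorithm 1 with $\mu=\epsilon/(2H)$ and $L=1/\mu$ has $m(\nu_k)>m(\nu^\star)+\epsilon$ for every $k$.*

Appendix B gives the construction. It plays no part in the proof of Proposition 5.1.

## 6. Discussion

We have derived the $O(1/\epsilon)$ rate of accelerated dual decomposition from Taylor's theorem in one variable and the expansion of a square. The structure of the MRF enters through two quantities. The number of configurations sets the temperature, and the distance between two configurations of a slave sets the step size.

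Proposition 5.2 uses very large slaves. We do not determine the smallest $r$ for which $L=1/\mu$ can fail, and we make no claim that it fails on the four-variable slaves in the experiments of Jojic et al. For those slaves, Proposition 5.1 certifies $L=2/\mu$.

## A. Proofs of Propositions

**Proof of Proposition 4.1.** Put $h=w-\eta\in V$ and $\psi(t)=m_\mu(\eta+th)$. Differentiation gives $\psi'(t)=\mathbb E_{\eta+th}\langle h,x\rangle$, so $\psi'(0)=\langle g,h\rangle$. Differentiating again and using the independence of the slaves,
$$\psi''(t)=\frac1\mu\operatorname{Var}_{\eta+th}\langle h,x\rangle=\frac1\mu\sum_c\operatorname{Var}_{\eta+th}\langle h^c,x^c\rangle.$$
Two indicator vectors in $\mathcal X_c$ differ in at most $2r$ entries. By Cauchy–Schwarz, $\langle h^c,x^c\rangle$ therefore stays in an interval of length $\sqrt{2r}\,\|h^c\|$. Its variance is at most its mean squared distance from the midpoint, hence at most $r\|h^c\|^2/2$. Thus $0\le\psi''\le r\|h\|^2/(2\mu)$, and Taylor's theorem gives the claim. ∎

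**Proof of Proposition 5.1.** Fix $j\ge0$. Write $\theta=\theta_j$, $g=g_j$ and $\ell(w)=m_\mu(\eta_j)+\langle g,w-\eta_j\rangle$. Proposition 4.1 and (1) give $\ell\le m_\mu\le m$ on $V$. The upper bound in Proposition 4.1, with (2), gives
$$\begin{aligned}
m_\mu(\nu_{j+1})&\le\ell(\nu_{j+1})+\frac{\|g\|^2}{2L}\\
&=(1-\theta)\ell(\nu_j)+\theta\ell(u)+\theta\langle g,\zeta_{j+1}-u\rangle+\frac{\|g\|^2}{2L}\\
&\le(1-\theta)m_\mu(\nu_j)+\theta m(u)+\frac{L\theta^2}2\big(\|\zeta_j-u\|^2-\|\zeta_{j+1}-u\|^2\big).
\end{aligned}$$
The second line holds because $\ell$ is affine. The third uses the expanded square of $\zeta_j-u=(\zeta_{j+1}-u)+g/(\theta L)$.

Subtract $m(u)$, divide by $\theta_j^2$ and sum over $j<k$. The sum telescopes by (2). Since $\theta_0=1$ and $\zeta_0=0$, it leaves
$$m_\mu(\nu_k)-m(u)\le\tfrac12L\theta_{k-1}^2\|u\|^2.$$
Also by (2), $\theta_{j+1}^{-1}=\frac12+\big(\frac14+\theta_j^{-2}\big)^{1/2}\ge\frac12+\theta_j^{-1}$, so $\theta_{k-1}\le2/(k+1)$. Finally, $m(\nu_k)\le m_\mu(\nu_k)+\epsilon/2$ by (1). ∎

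## B. A counterexample for the uncorrected step

**Proof of Proposition 5.2.** We take $\mu=L=1$, which corresponds to $\epsilon=2H$. Eliminating $\zeta_k$ from Algorithm 1 gives
$$\eta_k=\nu_k+\beta_k(\nu_k-\nu_{k-1}),\qquad\nu_{k+1}=\eta_k-g_k,$$
where $\beta_0=0$ and $\beta_k=(1-\theta_{k-1})\sqrt{1-\theta_k}$ for $k\ge1$. Thus $0\le\beta_k\le1$ and $\beta_k\to1$.

We build a convex function on which some coordinates of this iteration cycle and drive the others into resonance. We then simulate that function by an MRF. The parameters are chosen in order: $d$ large, then $\delta$ small, then $n$ large.

*The function.* Let $e_j$, for $j$ modulo $d$, be the standard basis of $\mathbb R^d$. Identify $\mathbb C$ with $\mathbb R^2$, and set
$$\omega=e^{2\pi\mathrm i/d},\qquad\lambda=\cos(2\pi/d),\qquad\tau=1-\lambda^2,\qquad\gamma=d^{-5/3}.$$
Let $S_j=\{a\in\mathbb R^d:a_j\ge a_i+\frac12\text{ for all }i\ne j\}$. On $\mathbb R^d\times\mathbb C$ define
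$$F(a,b)=\tfrac12\|a\|^2+\tfrac\tau2|b|^2-\min_j\Big\{\tfrac12\operatorname{dist}(a,S_j)^2+a_{j+1}+\gamma\langle\omega^j,b\rangle\Big\}.$$
Then $F(0)\le0$. The function $F$ is convex, because
$$\|a\|^2-\operatorname{dist}(a,S_j)^2=\sup_{a'\in S_j}\big(2\langle a,a'\rangle-\|a'\|^2\big).$$

Consider the compact sets
$$Y_k=\big\{(e_k+\beta(e_k-e_{k-1}),\,b):\ 0\le\beta\le1,\ |b|\le1/(8\gamma)\big\}.$$
On $Y_k$, the first component is interior to $S_k$, and term $k$ of the minimum is at most $\frac18$. Every other term is at least
$$\tfrac14(\beta+\tfrac32)^2-\beta-\tfrac18=\tfrac14(\beta-\tfrac12)^2+\tfrac38.$$
Hence $F$ is quadratic on an open neighborhood of $Y_k$, where
$$(a,b)-\nabla F(a,b)=(e_{k+1},\ \lambda^2b+\gamma\omega^k).\tag{3}$$
On $Y_k$ we also have $\|\nabla F\|_1\le4+O(\tau/\gamma+\gamma)<5$ for large $d$. Choose $\rho>0$ so that this strict bound and (3) hold within distance $2\rho$ of $Y_k$, for each $k$. Let $Y$ be the closed $\rho$-neighborhood of $\bigcup_kY_k$.

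*The orbit.* Start at $w_0=(e_0,0)$. Put $w_{-1}=(e_{-1},0)$, which has no effect since $\beta_0=0$. Consider any iteration
$$y_k=w_k+\beta_k(w_k-w_{k-1}),\qquad w_{k+1}=y_k-G(y_k),\qquad\sup_Y\|G-\nabla F\|\le\delta,\tag{4}$$
with $\delta\le\min(\gamma,\rho/3)$. Let $b_k$ be the complex component of $w_k$, and let $v_k=b_k-b_{k-1}$.

If $y_k$ is within $\rho$ of $Y_k$, then by (3) the first component of $w_{k+1}$ is within $\delta$ of $e_{k+1}$, and
$$(b_{k+1},v_{k+1})=T_{\beta_k}(b_k,v_k)+(\gamma\omega^k+\xi_k)(1,1),\qquad|\xi_k|\le\delta.\tag{5}$$
Here $T_\beta(b,v)=(\lambda^2(b+\beta v),\ \lambda^2\beta v-\tau b)$. Define a norm by $\|(b,v)\|_*^2=\tau|b|^2+\lambda^2|v|^2$. Then $\|(1,1)\|_*=1$, and expansion gives
$$\|T_\beta(b,v)\|_*=\lambda\|(b,\beta v)\|_*\le\lambda\|(b,v)\|_*.$$
As long as (5) applies, it follows that $\|(b_k,v_k)\|_*\le2\gamma/(1-\lambda)$, so $|b_k|=O(\gamma d^3)$. Since $\gamma^2d^3\to0$, this is at most $1/(24\gamma)$ for large $d$. By induction, $w_k$ and $y_k$ are within $3\delta\le\rho$ of $Y_k$ for every $k$, and (5) always applies.

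With $\beta_k$ replaced by $1$ and $\xi_k$ by $0$, recurrence (5) has the periodic solution $b_k=X\omega^k$, where
$$X=\frac{\gamma\omega}{\omega^2-2\lambda^2\omega+\lambda^2}=\frac{\gamma}{(1-\lambda)(\omega-\lambda\bar\omega)},\qquad|X|=\Theta(\gamma d^3).$$
Let $E_k$ be the $\|\cdot\|_*$-distance between the actual and periodic pairs $(b_k,v_k)$. Then
$$E_{k+1}\le\lambda E_k+\delta+2|X|(1-\beta_k),$$
so $\limsup E_k\le\delta/(1-\lambda)$. For small $\delta$, we get $|b_k|\ge|X|/2$ for all large $k$. Taking $j=k$ in the definition of $F$ yields
$$F(w_k)\ge\tfrac\tau2|b_k|^2-1\ge\kappa d^{2/3}\qquad\text{for all large }k,\tag{6}$$
with an absolute constant $\kappa>0$.

*The MRF.* Put $D=d+2$. Take $n$ variables whose states are the $2D$ signed basis vectors of $\mathbb R^D$. For an assignment $s$, let $\sigma(s)=\frac5n\sum_is_i$, and let $Q(\sigma)$ count the assignments with value $\sigma$. There are at most $(2n+1)^D$ such values. They lie in $K=\{\sigma:\|\sigma\|_1\le5\}$ and become dense in $K$ as $n\to\infty$.

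Let $B$ be a closed ball containing $0$ and $Y$ in its interior, and put $F^*(\sigma)=\max_{w\in B}\{\langle\sigma,w\rangle-F(w)\}$. Use two slaves, each on all $n$ variables:
$$\phi_1(s)=\frac n{50}\big(\langle\sigma(s),w_0\rangle-F^*(\sigma(s))\big)-\ln Q(\sigma(s)),\qquad\phi_2(s)=\phi_1(-s).$$
For $w\in\mathbb R^D$, define $\nu(w)\in V$ by $\nu^1_{i,t}=-\nu^2_{i,t}=\langle w-w_0,t\rangle/10$ for each state $t$. At $\nu(w)$, the first slave's objective at $s$ and the second's at $-s$ both equal
$$\frac n{50}\big(F(w)-\Gamma(\sigma,w)\big)-\ln Q(\sigma),\qquad\Gamma(\sigma,w)=F(w)+F^*(\sigma)-\langle\sigma,w\rangle,\tag{7}$$
where $\sigma=\sigma(s)$.

All variables of the first slave have the same marginal $p$, and those of the second have the marginal $t\mapsto p(-t)$. Let $G(w)$ be the mean of $\sigma$ in the first slave. The projected marginals of the two slaves are
$$\pm\tfrac12\big(p(t)-p(-t)\big)=\pm\langle G(w),t\rangle/10.$$
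Algorithm 1 therefore produces $\nu_k=\nu(w_k)$, where $w_k$ follows the updates in (4).

It remains to check the error bound in (4). By (7), the probability of a value $\sigma$ is proportional to $e^{-n\Gamma(\sigma,w)/50}$. The function $\Gamma$ is continuous and nonnegative on $K\times B$. For $w\in Y$ it vanishes exactly at $\sigma=\nabla F(w)$, which lies in $K$.

By compactness, there is $q\in(0,1)$ such that $\Gamma\ge2q$ on $K\times Y$ whenever $\|\sigma-\nabla F(w)\|\ge\delta/2$. For large $n$, every $w\in Y$ has an attainable $\sigma$ with $\Gamma\le q$. Hence, uniformly on $Y$,
$$\Pr\big(\|\sigma-\nabla F(w)\|\ge\delta/2\big)\le(2n+1)^De^{-nq/50}\to0.$$
Since $K$ is bounded, (4) holds for large $n$.

For this model $H$ equals $H_0=2n\ln(2D)$, and $0\le2\ln Q\le H_0$. By (7), $\min_Vm\le m(\nu(0))\le0$. By (6) and (7), for all $k$ beyond some $k_0$,
$$m(\nu_k)-\min_Vm\ge\frac n{25}(\kappa d^{2/3}-1)-H_0>4H_0.$$
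The last inequality holds for large $d$, independently of $n$.

*The first $k_0$ iterations.* Add a new binary variable with two unary slaves, whose potentials are $(M,0)$ and $(0,M)$. The algorithm runs independently on the two components of the model, and their nonnegative errors add.

The new component has objective $2M$ at zero multipliers and minimum $M$. Marginals lie in $[0,1]$, so its multipliers for $k\le k_0$ are bounded independently of $M$. For large $M$, its error therefore exceeds $4H_0$ at all these iterations.

The enlarged model has $\epsilon=2H=2H_0+4\ln2\le4H_0$, and its error exceeds $4H_0$ at every iteration. ∎
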